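# ITERATED PAIRED FLOW MATCHING: A SCALAR CODE GENERATES THE WHOLE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paired flow matching (PairedFM) edits an observation with a flow conditioned on a source code and a target code. The hope is that the code can be compact because the source keeps its details. With independent pairs, however, the available generation guarantee applies only when the code nearly determines the observation. We analyze the optimal flows for lossy codes. For every density in a broad class on $\mathbb R^D$, $D\ge2$, and a generic scalar encoder with Gaussian code noise, repeatedly editing one observation with fresh codes converges in total variation to the data distribution. For generic data, the same holds simultaneously for all nonconstant noisy tanh encoders and all noise-free linear codes of rank $1\le k\le D-2$. For a fixed linear code, the output generically acquires a density after exactly $\lceil D/k\rceil$ edits. The bottleneck therefore disappears, but the details are not kept: no nonconstant feature of the source is conserved. The proof identifies the small-scale linearization of flow matching as a Bogovskii operator.

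## 1 INTRODUCTION

A smooth deterministic decoder with a $k$-dimensional input cannot produce a density on $\mathbb R^D$ when $k<D$. PairedFM (Anonymous, 2027) was proposed to avoid such bottlenecks. It replaces the decoder by flows between the conditional laws of the data given their codes, and starts each flow at a complete observation.

Its theory does not yet reach compact codes under independent pairing. Theorem 3 of that paper bounds generation error by the population loss, while its Theorem 1 shows that a small loss makes the observation recoverable from the code. Its result for lossy codes needs group labels, independence of paired codes, and a rigidity condition. This leaves two questions. Can a compact code generate the data without a fresh complete observation for every output? Do the flows preserve what the code omits?

We show that the generic answers are yes and no, for the same reason. Each optimal flow carries one conditional law exactly to another, but a closed loop of flows need not return a point to where it started. Generically these discrepancies move points in every direction, even when the code is a single number.

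**Contributions.**

1. **Generation from a scalar code.** For every regular data density, a generic noisy scalar encoder makes PairedFM an asymptotically exact sampler. It uses one seed observation and one random number per edit (Theorem 1).
2. **Mixing throughout the search class.** For generic data, the conclusion holds for all nonconstant encoders in a parametric class at once, so it covers encoders selected by training (Theorem 2). For linear codes we find the exact number of edits at which the dimension bottleneck disappears (Theorem 3).
3. **Loss of source details.** Loops of arbitrarily small code changes can move any finite set of details to any other. No feature is conserved, and features decorrelate even when all the edits are known (Corollary 1).
4. **Generation with a learned velocity.** The error due to learning is controlled by the excess loss, which can vanish for a lossy code (Corollary 2).

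### 1.1 Related work

**Flow matching maps.** The maps studied here are rectified flows with independent endpoints (Liu et al., 2023; Lipman et al., 2023). Hertrich et al. (2025) study their affine invariance and Gaussian form. Mena et al. (2025) give the density formula (2), regularity results, and a linearization through perturbation of the ODE. Our analysis starts from that linearization and computes its small-scale limit. The time-reversal symmetry we use appears in Wang et al. (2026).

**Path dependence and holonomy.** Dance & Bloem-Reddy (2025) identify path independence as the condition for coherent counterfactual transports, and Téllez et al. (2026) design flow matching models with this property. The closest results concern optimal transport. Abdelgalil & Georgiou (2026a;b) show that loops of optimal maps on a compact manifold realize the identity component of the measure-preserving diffeomorphism group. Their intermediate densities may be chosen freely. Ours are confined to the family supplied by the encoder, which may have one parameter, and we also prove convergence under random edits. We know of no earlier transitivity or ergodicity theorem for flow matching maps.

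**Control and Markov chains.** Agrachev & Sarychev (2020) prove generic controllability of finite ensembles by perturbing vector fields. Here only the density or the encoder can be perturbed, and one function determines all the maps nonlocally. The passage from a rank condition to mixing follows a standard route (Benaïm et al., 2015; Blumenthal et al., 2023). Denoising autoencoders also generate by iteration (Bengio et al., 2013), but they sample a full observation at each step. Our edits are deterministic and invertible given the codes.

## 2 Iterated paired flow matching

### 2.1 Problem setup and optimal flow

Let $Y\sim P$ on $\mathbb R^D$, $D\ge2$. We consider two kinds of code $C\in\mathbb R^k$. Each has a *detail* $W\in\mathbb R^m$ and a linear map $\iota$ with $Y=\iota(C,W)$.

- A **linear code** is $C=AY$, with $A$ of rank $k$. The detail consists of $m=D-k$ coordinates of $Y$ that complete $C$ to a linear coordinate system.
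- A **noisy code** is $C=h(Y)+\sigma\xi$, with $\sigma>0$ and independent $\xi\sim N(0,I_k)$. Here $W=Y$ and $m=D$.

The original method has no code noise. Proposition 1 explains why we add it for nonlinear encoders.

Write $\nu$ for the law of $C$ and $\pi$ for the law of $(C,W)$. Let $P_c$ be the law of $W$ given $C=c$, with density $p_c$. For independent copies $(C,Y)$ and $(C',Y')$, the PairedFM loss is

$$R(\widehat v)=\mathbb E\int_0^1\big\|\widehat v((1-t)Y+tY',t\mid C,C')-(Y'-Y)\big\|^2dt. \tag{1}$$

Its minimizer $v^\star$ is the conditional mean of $Y'-Y$. For a linear code it moves the code coordinate along a straight line. In both cases it moves the detail with velocity

$$v(z,t\mid c,c')=\int u\,\rho(u\mid z,t)\,du,\qquad \rho(u\mid z,t)\propto p_c(z-tu)\,p_{c'}(z+(1-t)u). \tag{2}$$

We call the time-one map $T_{c\to c'}$ of this field an *edit*. Under the assumptions below,

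$$(T_{c\to c'})_\#P_c=P_{c'},\qquad T_{c\to c}=\mathrm{id},\qquad T_{c'\to c}=T_{c\to c'}^{-1}. \tag{3}$$

### 2.2 Generation

Algorithm 1 uses each output as the next source. Its only random inputs after initialization are draws from the $k$-dimensional law $\nu$.

> **Algorithm 1** Iterated PairedFM generation
>
> **Input** One seed observation; number of edits $n$.
>
> Encode the seed to obtain $X_0=(C_0,W_0)$.
>
> **for** $j=1,\dots,n$: draw $C_j\sim\nu$ independently and set $W_j=T_{C_{j-1}\to C_j}(W_{j-1})$.
>
> **return** $Y_n=\iota(C_n,W_n)$.

We write $X_n=(C_n,W_n)$. We also apply the same edits to $N$ details at once. Let $\mathcal X_N$ be the set of $N$-tuples of distinct points of $\mathbb R^m$. By (3), this $N$-point chain on $\mathbb R^k\times\mathcal X_N$ is reversible with respect to

$$\pi_N=\nu(dc)\,P_c(dw^1)\cdots P_c(dw^N).$$

## 3 Generation and mixing guarantees

All proofs are in Appendices A–C.

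### 3.1 Model and regularity

Let $E$ be the separable Banach space of $C^3$ functions on $\mathbb R^D$ that vanish at infinity together with their derivatives up to order three.

**Assumption 1** (Density regularity). $P$ has density proportional to $e^{-V+\psi}$, with $\psi\in E$. The function $V=V_0+V_1$ is smooth, with derivatives of polynomial growth. Moreover $V_1$ is Lipschitz and $\kappa_0I\preceq\nabla^2V_0\preceq\kappa_1I$ for some $\kappa_0,\kappa_1>0$.

**Assumption 2** (Search-class regularity). Encoders form a family $h_\theta$, with $\theta$ in an open subset of a Euclidean space. The map $(\theta,y)\mapsto h_\theta(y)$ is smooth, and its derivatives grow at most polynomially in $y$, locally uniformly in $\theta$. Each $h_\theta$ is bounded and Lipschitz.

Assumption 1 allows multimodal laws. It covers every compactly supported law convolved with a nondegenerate Gaussian, including smoothed manifolds and fractals. Every feedforward tanh architecture satisfies Assumption 2.

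Call a subset of $E$ *negligible* if it lies in a countable union of closed sets that are null for every Gaussian measure with full support on $E$. Such a set is also meagre. A property holds for *generic* $\psi$ if it fails only on a negligible set. It then holds almost surely under a Gaussian perturbation of arbitrarily small amplitude.

**Definition 1.** A code is *mixing* for $P$ if the following hold.

- **(a) Reachability.** Let $N\ge1$, let $O\subset\mathbb R^k$ be open, and let $c\in O$. For any $\mathbf w,\mathbf w'\in\mathcal X_N$, there is a loop $c=c_0,c_1,\dots,c_n=c$ in $O$ whose edits take $\mathbf w$ exactly to $\mathbf w'$.
- **(b) Convergence.** For every $N$ and almost every initial state, the $N$-point chain converges to $\pi_N$ in total variation.
- **(c) Geometric convergence on compact sets.** Let $B\subset\mathbb R^{k+m}$ be compact with nonempty interior. Consider the sampler that performs $L$ edits, accepts the result if it lies in $B$, and otherwise stays put. For all large $L$, it converges geometrically to $\pi(\cdot\mid B)$ in total variation, uniformly over initial states in $B$.

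### 3.2 Generation from a scalar code

**Theorem 1** (Scalar codes generate). *Let $P\propto e^{-V}$ satisfy Assumption 1, and let $h:\mathbb R^D\to\mathbb R$ be any encoder as in Assumption 2. For generic $\psi\in E$ and every $\sigma>0$, the scalar code*

$$C=(h+\psi)(Y)+\sigma\xi$$

*is mixing. In particular, for $P$-almost every seed, the output of Algorithm 1 satisfies*

$$\|\mathrm{Law}(Y_n)-P\|_{\mathrm{TV}}\longrightarrow0.$$

The data law need not be generic, and $D$ is arbitrary. Taking $\sigma$ large makes the mutual information between code and observation as small as desired. Taking $N>1$ shows that distinct seeds, driven by the same sequence of numbers, become conditionally independent samples given the current code.

### 3.3 Mixing within the search class

Training might conceivably select an exceptional encoder. For generic data, a parametric class contains no such encoder.

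**Theorem 2** (Every encoder mixes). *Fix $V$ and countably many families satisfying Assumption 2. For generic $\psi\in E$, all of the following codes are mixing for $P\propto e^{-V+\psi}$:*

1. *every noisy code with $\sigma>0$ and a nonconstant encoder from these families;*
2. *every linear code of rank $1\le k\le D-2$.*

*For these linear codes, convergence in Definition 1(b) holds from every initial state.*

The range of $k$ is sharp (Section 4). A narrow code can also be exchanged for more edits at the best rate that dimension allows.

**Theorem 3** (Exact number of edits). *Fix $V$ and a linear code of rank $1\le k\le D-2$. For generic $\psi$ and almost every seed, $\mathrm{Law}(Y_n)$ is singular with respect to $P$ if $nk<D$, and absolutely continuous with respect to $P$ if $nk\ge D$.*

The restriction to linear noise-free codes is forced by the spatial regularity assumed in the PairedFM theory:

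$$\|\widehat v(y,t\mid c,c')-\widehat v(\widetilde y,t\mid c,c')\|\le\mathsf L(t)\|y-\widetilde y\|,\qquad \Lambda=\int_0^1\mathsf L(t)\,dt<\infty. \tag{4}$$

**Proposition 1** (Regular noise-free codes are linear). *Under Assumption 1, let $C=h(Y)$, where $h$ is a $C^1$ submersion with connected level sets. If a minimizer of (1) over all measurable velocities satisfies (4), then the level sets of $h$ are parallel affine subspaces.*

### 3.4 Loss of source details

**Corollary 1** (No conserved detail). *Suppose the code is mixing and $X_0\sim\pi$. Every measurable real function $g$ with $g(X_1)=g(X_0)$ almost surely is almost everywhere constant. For all bounded measurable $f,g$,*

$$\mathbb E\Big[\mathrm{Cov}\big(f(X_0),g(X_n)\mid C_0,\dots,C_n\big)^2\Big]\longrightarrow0. \tag{5}$$

The first statement rules out every choice of latent coordinates in which edits change the code and fix a remaining factor. The second shows that the effect does not come from averaging over unknown edits. Given the codes, the composed edit is invertible, yet it decorrelates any fixed pair of features.

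### 3.5 Generation with a learned velocity

Let $d_{\mathrm{BL}}$ be the distance between laws defined by $1$-Lipschitz test functions bounded by one.

**Corollary 2** (Excess loss suffices). *Suppose the code is mixing and $X_0\sim\pi$. There are numbers $\varepsilon_n\to0$, depending only on $P$ and the code, with the following property. If $\widehat v$ has finite loss and satisfies (4), and $\widehat Y_n$ is the output of Algorithm 1 run with the observation-space flow of $\widehat v$, then*

$$\mathbb E\,d_{\mathrm{BL}}\big(\mathrm{Law}(\widehat Y_n\mid X_0),P\big)\le\varepsilon_n+ne^{n\Lambda}\sqrt{R(\widehat v)-R(v^\star)}.$$

For fixed $\Lambda$, the error tends to zero when the excess loss vanishes and $n$ grows slowly enough. The irreducible loss $R(v^\star)$ of the lossy code imposes no error floor.

### 3.6 The linearized edit

Let $\mu_c$ be the mean of $P_c$. For $x\ne0$ and $\varphi\in C_c(\mathbb R^m)$, define

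$$\omega_c(x)=\int_0^\infty s^{m-1}p_c(\mu_c-sx)\,ds,\qquad B_c\varphi=\int x\,\omega_c(x)\varphi(x)\,dx. \tag{6}$$

The function $\omega_c$ is continuous and homogeneous of degree $-m$. On the unit sphere it is the density of the direction of $\mu_c-W$. The kernel $x\,\omega_c(x)$ is of the type introduced by Bogovskii (1979) to invert the divergence.

Suppose a narrow bump is added to the log density at the middle code of $c_-\to c\to c_+$. The incoming edit responds through $B_{c_-}$ and the outgoing edit through $-B_{c_+}$. These responses cancel exactly when the two outer laws have the same angular distribution about their means. Otherwise their difference can displace the point in any direction. The proofs convert this freedom to perturb the model into freedom to steer with the codes.

## 4 Examples

**One remaining dimension.** If a linear code has rank $D-1$, each edit is an increasing map of the line. By (3) it conserves the conditional quantile of $W$. Such a code is never mixing.

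**Gaussian conditionals.** An edit between Gaussians is affine (Mena et al., 2025, Proposition 1). By (3) it therefore conserves the Mahalanobis distance to the conditional mean. Gaussian examples can show path dependence, but they cannot show mixing.

**Independent linear details.** Let $Y=M(U,G)$, where $M$ is an invertible matrix and $U,G$ are independent and satisfy Assumption 1. Suppose the code is computed from $U$. Conditional expectation commutes with $M$, so the flow splits into a flow for $U$ and the flow from the law of $G$ to itself. The latter has time-one map equal to the identity, so $G$ is conserved. If the code is mixing for $U$, conditioning on $G$ in Corollary 1 shows that the conserved features are exactly the functions of $G$. Thus the intended behavior of PairedFM does occur, and genericity cannot be dropped from the theorems.

## 5 DISCUSSION

Iterated PairedFM can generate a full distribution from a scalar code. The mechanism that makes this possible also prevents the flows from conserving the source's details, so exact preservation requires special structure in the data or a constraint on the flows.

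The constants in Definition 1(c) are not explicit, and we do not prove a mixing time polynomial in $D$. The results do not cover finite codebooks or unsmoothed data on curved manifolds.

---

## A Regularity and linearization of edits

Write $p_c\propto e^{\ell_c}$. We treat three models:

$$\begin{aligned}
\text{(L)}\quad&\ell_c(w)=(\psi-V)(\iota(c,w)),\\
\text{(N1)}\quad&\ell_c(w)=-V(w)-|c-h(w)-\psi(w)|^2/(2\sigma^2),\\
\text{(N2)}\quad&\ell_c(w)=(\psi-V)(w)-\|c-h_\theta(w)\|^2/(2\sigma^2).
\end{aligned}$$

From now on $\theta$ denotes all finite-dimensional model parameters, including $A$ or $\sigma$. Negligible sets are closed under countable unions. We may therefore fix the encoder family, or the rank and the coordinates forming $W$, so that $\theta$ ranges over an open set. The symbol $\delta$ denotes differentiation in $\psi$ along a specified direction.

### A.1 Regularity

We use the following standard fact (Ambrosio et al., 2008, Proposition 8.1.8). Suppose a weakly continuous curve of laws solves the continuity equation for a velocity that is integrable along the curve. If the velocity's Lipschitz constant and its value at the origin are integrable in time, then the curve is the image of its initial law under the flow.

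**Lemma A.1.** *The field (2) is globally Lipschitz in $z$, uniformly in $t$. Its flow is $C^2$ in the initial point and $(c,c',\theta,\psi)$, with derivatives continuous in $t$. It carries $P_c$ to the law of the linear interpolation at each time, and (3) holds.*

*Proof.* The function $\ell_c(w)$ is $C^2$ in $(w,c,\theta,\psi)$. Locally uniformly in the parameters, its derivatives grow polynomially in $w$, and $\ell_c(w)\le K-\|w\|^2/K$ for some $K$. Since

$$\|z-tu\|^2+\|z+(1-t)u\|^2\ge\|u\|^2/2,$$

the integrands in (2) and their first two derivatives have Gaussian bounds in $u$, uniformly in $t\in[0,1]$. Thus $v$ is $C^2$ in $z$ and the parameters, with derivatives continuous in $t$.

Fix the parameters. In each model, $-\ell_c$ is the sum of a Lipschitz function and a strongly convex function with bounded Hessian. Because $t^2+(1-t)^2\ge1/2$, we can write $\rho\propto e^{-U+f}$ with $\nabla^2U\succeq\kappa I$ and $\|\nabla f\|\le K$, where $\kappa>0$ and $K$ do not depend on $(z,t)$. Let $u_*$ minimize $U$. Integration by parts gives

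$$m=\mathbb E_\rho\langle u-u_*,\nabla U-\nabla f\rangle\ge\kappa\,\mathbb E_\rho\|u-u_*\|^2-K\,\mathbb E_\rho\|u-u_*\|.$$

The variance of $\rho$ is therefore uniformly bounded. Also

$$D_zv=\mathrm{Cov}_\rho\big(u,\ \nabla\ell_c(z-tu)+\nabla\ell_{c'}(z+(1-t)u)\big).$$

The second argument is a uniformly Lipschitz function of $u$ plus a uniformly bounded function. Hence $D_zv$ is bounded. The flow exists globally, consists of diffeomorphisms, and has the stated smoothness.

The interpolation laws solve the continuity equation for their conditional mean velocity, so the flow transports them. Substituting $u\mapsto-u$ in (2) gives $v(z,1-t\mid c',c)=-v(z,t\mid c,c')$, which proves the inverse identity. If $c=c'$, a trajectory $Z_t$ and its reversal $Z_{1-t}$ solve the same ODE and agree at $t=1/2$. Thus $Z_1=Z_0$. □

The same Gaussian bounds show that $\nu$ has a positive continuous density, and that $\mu_c$ and $\omega_c(x)$ are $C^1$ in $(c,\theta,\psi)$.

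### A.2 Small-scale perturbations

Assume $m\ge2$. Let $Z_t$ be the trajectory of the edit $c\to c'$ from $w$. Let $M_t$ be the Jacobian at $Z_t$ of the flow from time $t$ to time $1$. Differentiating (2) and solving the variational equation gives

$$\delta T_{c\to c'}(w)=\int_0^1\!\!\int\beta(t,u)\big[\delta\ell_c(Z_t-tu)+\delta\ell_{c'}(Z_t+(1-t)u)\big]\,du\,dt, \tag{A.1}$$

where $\beta(t,u)=M_t(u-\dot Z_t)\rho(u\mid Z_t,t)$. The weight $\beta$ and its first derivatives in $(w,c,c')$ are continuous and have Gaussian bounds in $u$.

For a center $x_\circ$ and $\varphi\in C_c^\infty(\mathbb R^m)$, put $\varphi_\epsilon=\varphi((\cdot-x_\circ)/\epsilon)$.

**Lemma A.2.** *Let $\alpha$ be continuous with $\|\alpha(t,u)\|\le Ke^{-\|u\|^2/K}$. As $\epsilon\downarrow0$,*

$$\begin{aligned}
\frac1\epsilon\int_0^1\!\!\int\alpha\,\varphi_\epsilon(Z_t+(1-t)u)\,du\,dt&\to\mathbf 1\{x_\circ=Z_1\}\int_0^\infty\!\!\int\alpha(1,u)\varphi(s(u-\dot Z_1))\,du\,ds,\\
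\frac1\epsilon\int_0^1\!\!\int\alpha\,\varphi_\epsilon(Z_t-tu)\,du\,dt&\to\mathbf 1\{x_\circ=Z_0\}\int_0^\infty\!\!\int\alpha(0,u)\varphi(s(\dot Z_0-u))\,du\,ds.
\end{aligned}$$

*For $\alpha=\beta$, the double integrals on the right equal $B_c\varphi$ and $-DT_{c\to c'}(w)B_{c'}\varphi$, respectively.*

*Proof.* In the first integral put $t=1-\epsilon s$. The argument of $\varphi$ becomes $(Z_{1-\epsilon s}-x_\circ)/\epsilon+su$. It tends to $s(u-\dot Z_1)$ if $x_\circ=Z_1$, and leaves every compact set otherwise. For fixed $s$, dominated convergence applies to the integral in $u$. Its integrand is supported in a ball of radius $O(1/s)$, so that integral is $O(\min\{1,s^{-m}\})$ uniformly in $\epsilon$. This bound is integrable because $m\ge2$, which proves the first limit. For the second, put $t=\epsilon s$.

At $t=1$ we have $M_1=I$ and $\rho(u\mid Z_1,1)=p_c(Z_1-u)$. Thus $u-\dot Z_1$ has the law of $\mu_c-W$, with $W\sim P_c$. The first double integral is

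$$\int_0^\infty\mathbb E\big[(\mu_c-W)\varphi(s(\mu_c-W))\big]ds=\int x\,\varphi(x)\int_0^\infty s^{-m-1}p_c(\mu_c-x/s)\,ds\,dx=B_c\varphi.$$

At $t=0$, the variable $u-\dot Z_0$ has the law of $W'-\mu_{c'}$, with $W'\sim P_{c'}$, and $M_0=DT_{c\to c'}(w)$. The same calculation gives the second value. □

## B The rank condition

Given $\mathbf w\in\mathcal X_N$ and codes $c_0,\dots,c_{n+1}$, set

$$w_0^a=w^a,\qquad w_i^a=T_{c_{i-1}\to c_i}(w_{i-1}^a),\qquad F=(F^a)_{a\le N}=(w_{n+1}^a)_{a\le N}.$$

We prove that the following holds for generic $\psi$ and all codes in Theorems 1 and 2.

> **(R)** For every $N$, open set $O$, $c_0\in O$ and $\mathbf w\in\mathcal X_N$, there are $n$ and $c_1,\dots,c_{n+1}\in O$ such that $D_{(c_1,\dots,c_n)}F$ maps onto $\mathbb R^{mN}$.

Let $J_i^a$ be the invertible Jacobian at $w_i^a$ of the edits following code $c_i$. By the chain rule and (A.1),

$$\delta F^a=\sum_{i=0}^{n+1}I_i^a[\delta\ell_{c_i}]. \tag{B.1}$$

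Here $I_i^a$ is $J_i^a$ times the target term of the edit into $c_i$, plus $J_{i+1}^a$ times the source term of the edit out of $c_i$. Terms for nonexistent edits are omitted.

Lemma A.2 gives $\epsilon^{-1}I_i^a[\varphi_\epsilon]\to0$ when $x_\circ\ne w_i^a$. When $x_\circ=w_i^a$ and $1\le i\le n$, the identity $J_{i+1}^aDT_{c_i\to c_{i+1}}(w_i^a)=J_i^a$ gives

$$\epsilon^{-1}I_i^a[\varphi_\epsilon]\longrightarrow J_i^a(B_{c_{i-1}}-B_{c_{i+1}})\varphi. \tag{B.2}$$

### B.1 Transversality

The next lemma is a form of the classical parametric transversality argument.

**Lemma B.1.** *Let $\Omega\subset\mathbb R^p$ be open.*

1. *Let $g:E\times\Omega\times\mathbb R^l\to\mathbb R^r$ be $C^1$, with $r>p$. Call $(\psi,q)$ bad if there is $\eta$ such that $g(\psi,\eta,q)=0$ and $D_\psi g(\psi,\eta,q)$ is onto. For generic $\psi$, the set of $q$ for which $(\psi,q)$ is bad is Lebesgue null. If $l=0$, generic $\psi$ is not bad.*
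2. *Consider countably many real $C^1$ functions on $E\times\Omega$. For generic $\psi$ and every $\eta$, the $\psi$-differentials of those that vanish at $(\psi,\eta)$ span a space of dimension at most $p$.*

*Proof.* The set where $g=0$ and $D_\psi g$ is onto is a countable union of closed sets. Since $\Omega$ is $\sigma$-compact, the bad set is also a countable union of closed sets $S_i$.

Fix $q$ and a Gaussian measure with full support. Its Cameron–Martin space is dense, and translation by that space preserves null sets (Bogachev, 1998). Choose a countable subset of this space that is dense in $E$. Any surjective $D_\psi g$ is invertible on the span $H$ of some $r$ of these vectors.

Fix such an $H$. Let $S_H$ be the Borel set of $\psi$ admitting an $\eta$ with $g=0$ and $D_\psi g|_H$ invertible. On each slice $(\psi+H)\times\Omega$, these conditions define a $C^1$ manifold of dimension $p<r$. Its projection to $\psi+H$ is Lebesgue null. By Fubini's theorem, almost every translate of $S_H$ along $H$ is Gaussian null, and hence so is $S_H$. The union over $H$ shows that the bad set has a Gaussian null section at every $q$.

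Now let $q$ be standard normal. The sets $\{\psi:\Pr((\psi,q)\in S_i)\ge1/j\}$ are closed by Fatou's lemma and Gaussian null by Fubini's theorem. Their union is negligible, proving part 1. Part 2 follows by applying part 1, with $l=0$, to every choice of $p+1$ functions. □

We also need the variation of $\omega_c$. Along directions for which $\int e^{\ell_c}$ and $\mu_c$ have zero differential,

$$\delta\omega_c(x)=\int_0^\infty s^{m-1}(p_c\,\delta\ell_c)(\mu_c-sx)\,ds. \tag{B.3}$$

This is integration against a finite nonatomic measure on a half-line. Nonzero nonatomic measures carried by finitely many parallel lines are mutually singular when their directions differ. They are then linearly independent as functionals on $E$. Infinitely many of them still span an infinite-dimensional space after restriction to a subspace of finite codimension.

### B.2 Linear codes

**Step 1: angular laws are distinct.** Take $\eta=(A,c,c')$ with $c\ne c'$, and the functions $\omega_c(x)-\omega_{c'}(x)$ for rational $x\ne0$. On a subspace of finite codimension, (B.3) represents each differential by a measure on two half-lines parallel to $\iota(0,x)$. These lie in different level sets of $A$, so the measure is nonzero. Since $m\ge2$, the differentials span an infinite-dimensional space. By Lemma B.1(2), for generic $\psi$,

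$$\omega_c\ne\omega_{c'}\qquad\text{for every }A\text{ and all }c\ne c'. \tag{B.4}$$

**Step 2: code derivatives can be perturbed freely.** For $\lambda\in\mathbb R^{mN}\setminus\{0\}$, put

$$g=\nabla_{(c_1,\dots,c_n)}(\lambda\cdot F)\in\mathbb R^{nk}.$$

We claim that $D_\psi g$ is onto if (B.4) holds and $c_0,\dots,c_{n+1}$ are distinct.

Fix $1\le i\le n$ and $e\in\mathbb R^k$. Choose $\chi\in C_c^\infty(\mathbb R^k)$ that vanishes near all other codes and satisfies $\chi(c_i)=0$ and $\nabla\chi(c_i)=e$. Perturb $\psi$ by the function $\iota(c,w)\mapsto\chi(c)\varphi_\epsilon(w)$. Mixed derivatives of $F$ commute by Lemma A.1. By (B.1), all blocks of $\delta g$ vanish except block $i$, which equals

$$e\sum_a\lambda^a\cdot I_i^a[\varphi_\epsilon].$$

Choose $b$ with $\lambda^b\ne0$, and take $x_\circ=w_i^b$. The points $w_i^1,\dots,w_i^N$ are distinct. By (B.2), the sum divided by $\epsilon$ tends to

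$$\int(\zeta\cdot x)(\omega_{c_{i-1}}-\omega_{c_{i+1}})(x)\varphi(x)\,dx,\qquad \zeta=(J_i^b)^\top\lambda^b\ne0.$$

By (B.4) and continuity, this is nonzero for some $\varphi$. Since $i$ and $e$ were arbitrary, the claim follows.

**Step 3: full rank.** The derivative in (R) fails to be onto exactly when $g=0$ for some $\lambda\ne0$. Apply Lemma B.1(1) with

$$\eta=(A,c_0,\mathbf w,\lambda),\qquad q=(c_1,\dots,c_{n+1}),\qquad nk>\dim\eta.$$

For generic $\psi$ and every $(A,c_0,\mathbf w)$, the derivative is onto for almost every $q$. This proves (R).

It also makes $q\mapsto(c_{n+1},F)$ a submersion almost everywhere. Such a map sends absolutely continuous laws to absolutely continuous laws. Hence, **from every initial state, the $N$-point chain has a density after finitely many edits.**

*Proof of Theorem 3.* After $r$ edits with $rk<D$, the output lies in a $C^1$ image of $\mathbb R^{rk}$, which is null.

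Suppose $rk\ge D$, and put $n=r-1$, so that $nk\ge m$. Fix $A$ and take $N=1$. By rescaling, it suffices to consider $\lambda$ with one specified coordinate equal to $1$. Apply Lemma B.1(1) with $\eta=\lambda$, of dimension $m-1<nk$, and $q=(c_0,w,c_1,\dots,c_r)$. By Step 2 and Fubini's theorem, for generic $\psi$ and almost every seed, the map $(c_1,\dots,c_r)\mapsto(c_r,F)$ is a submersion almost everywhere. Thus $Y_r$ has a density. Since $P$ has a positive density, both assertions follow. □

### B.3 Noisy codes

Now a perturbation $\phi\in E$ affects all conditional laws at once:

$$\delta\ell_c=\gamma_c\,\phi,\qquad \gamma_c=(c-h-\psi)/\sigma^2\ \text{ in (N1)},\qquad \gamma_c=1\ \text{ in (N2)}.$$

Write $\bar h$ for the encoder in use, and assume it is nonconstant. In (N1) this excludes at most one $\psi$. Each step below removes a negligible set through Lemma B.1(2).

**Step 1: for every nonempty open $O$, the functions $\omega_c$, $c\in O\cap\mathbb Q^k$, span an infinite-dimensional space.**

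The functions $\gamma_cp_c$ have this property. To see it, vary only a coordinate $c^{(j)}$ for which $\bar h^{(j)}$ is nonconstant. Up to constants and a common positive factor, they become $e^{c^{(j)}\bar h^{(j)}/\sigma^2}$ or $(c-\bar h)e^{c\bar h/\sigma^2}$. These are linearly independent because the range of $\bar h^{(j)}$ contains an interval.

Apply Lemma B.1(2), with $\eta=\theta$, to all determinants $\det(\omega_{c_i}(x_j))$ formed from rational codes and nonzero rational points. Suppose the span in the claim has a finite basis $\omega_{c_1},\dots,\omega_{c_r}$. Choose rational $x_1,\dots,x_r$ for which $(\omega_{c_i}(x_j))_{i,j\le r}$ is invertible. Choose a rational $c_{r+1}\in O$ such that $\gamma_{c_{r+1}}p_{c_{r+1}}$ is outside the span of the $\gamma_{c_i}p_{c_i}$, $i\le r$.

For every rational $x=x_{r+1}\ne0$, the determinant $g_x$ of size $r+1$ vanishes. Restrict to directions for which the normalizing constants and means at these $r+1$ codes, and the entries in the first $r$ columns, all have zero differential. This subspace has finite codimension. On it, (B.3) gives

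$$\delta g_x=\sum_{i=1}^{r+1}d_i\int_0^\infty s^{m-1}(\gamma_{c_i}p_{c_i}\phi)(\mu_{c_i}-sx)\,ds. \tag{B.5}$$

The cofactors $d_i$ do not depend on $x$, and $d_{r+1}\ne0$.

Put $\mu=\mu_{c_{r+1}}$ and $f=\sum_{i:\mu_{c_i}=\mu}d_i\gamma_{c_i}p_{c_i}$. This continuous function is not identically zero, by the choice of $c_{r+1}$. Consider $x\ne0$ such that $f(\mu-x)\ne0$ and $x$ is parallel to none of the nonzero vectors $\mu_{c_i}-\mu$. These $x$ form a nonempty open set.

For such $x$, the half-line from $\mu$ misses all half-lines in (B.5) with other base points. On it the measure in (B.5) has density $s^{m-1}f(\mu-sx)$, so it is nonzero. There are infinitely many pairwise nonparallel rational choices of $x$. The differentials of the vanishing functions $g_x$ therefore have infinite-dimensional span, a contradiction.

**Step 2: for every $(c,w)$, the closed set $\{c':\gamma_{c'}(T_{c\to c'}(w))=0\}$ has empty interior.**

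Only (N1) needs proof. Take $\eta=(\theta,c,w)$ and the functions $g_{c'}=c'-\bar h(T_{c\to c'}(w))$, with $c'$ rational. Suppose they vanish throughout an interval. The corresponding points $T_{c\to c'}(w)$ are distinct, because $\bar h$ takes distinct values there. If $\varphi(0)=1$, Lemma A.2 gives

$$D_\psi g_{c'}[\varphi_\epsilon]=-\varphi_\epsilon(T_{c\to c'}(w))+O(\epsilon)\longrightarrow-\mathbf 1\{x_\circ=T_{c\to c'}(w)\}.$$

These infinitely many differentials are thus linearly independent, a contradiction.

**Step 3: if $\gamma_c(w)\ne0$, the map $c'\mapsto T_{c\to c'}(w)$ is constant on no nonempty open set.**

Take $\eta=(\theta,c,w,w_*)$ and the coordinates of $T_{c\to c'}(w)-w_*$, with $c'$ rational. Suppose these vanish on an open set $O$. Their differentials then have finite-dimensional span. Evaluate them at $\epsilon^{-1}\varphi_\epsilon$ with $x_\circ=w$. By Lemma A.2, the limits are the coordinates of

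$$\mathbf 1\{w_*=w\}\,\gamma_{c'}(w)B_c\varphi-\gamma_c(w)\,DT_{c\to c'}(w)B_{c'}\varphi.$$

Linear relations pass to the limit, so these functionals of $\varphi$ also have finite-dimensional span. The matrix $\gamma_c(w)DT_{c\to c'}(w)$ is invertible and $B_c$ is fixed. Hence the coordinates of all $B_{c'}$, $c'\in O\cap\mathbb Q^k$, lie in one finite-dimensional space. By (6), the $\omega_{c'}$ have finite-dimensional span, contradicting Step 1.

**Step 4: proof of (R).** Fix $N$. Apply Lemma B.1(2) with $\eta=(\theta,c_0,\mathbf w,\lambda)$ to all first partial derivatives of $\lambda\cdot F$ in the coordinates of $c_1,\dots,c_n$, for all $n$ and all rational $c_1,\dots,c_{n+1}$. The dimension $p$ of $\eta$ does not depend on $n$. Take $n>p$.

By Step 2, after one preliminary edit within $O$ we may assume $\gamma_{c_0}(w_0^a)\ne0$ for all $a$. Choose rational $c_1,\dots,c_{n+1}\in O$ successively so that:

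- all points $w_i^a$, for $0\le i\le n+1$ and $a\le N$, are distinct;
- $\gamma_{c_i}(w_i^a)\ne0$ and $D_{c_i}w_i^a\ne0$ for all $i\ge1$ and all $a$;
- $\omega_{c_i}\ne\omega_{c_{i-2}}$ for $i\ge2$.

At each stage, Steps 1–3 show that only finitely many closed sets with empty interior must be avoided.

Suppose the derivative in (R) is not onto at this sequence. Choose $\lambda\ne0$ annihilating its image, and $b$ with $\lambda^b\ne0$. For each $j\le n$, let $\partial_j$ differentiate in a coordinate of $c_j$ for which $\partial_jw_j^b\ne0$. The $n$ functions $g_j=\lambda\cdot\partial_jF$ vanish. We show that their $\psi$-differentials are linearly independent, which contradicts $n>p$.

Perturb by $\varphi_\epsilon$ centered at $x_\circ=w_i^b$, where $1\le i\le n$. Apply $\partial_j$ to (B.1), holding $x_\circ$ fixed. Terms in which the derivative falls on $J$, $\beta$ or $\gamma$ are $O(\epsilon)$ by Lemma A.2. In the other terms, $\varphi_\epsilon$ is replaced by

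$$\epsilon^{-1}\,\partial_jZ_t\cdot(\nabla\varphi)((\cdot-x_\circ)/\epsilon).$$

Apply Lemma A.2 to each coordinate of $\nabla\varphi$. Since all the $w_l^a$ are distinct, only the two trajectory ends at $w_i^b$ contribute. At both, $\partial_jZ_t=\partial_jw_i^b$. With $\zeta=(J_i^b)^\top\lambda^b\ne0$, we obtain

$$D_\psi g_j[\varphi_\epsilon]\longrightarrow\gamma_{c_i}(w_i^b)\int Q_i(x)\,\partial_jw_i^b\cdot\nabla\varphi(x)\,dx, \tag{B.6}$$

where $Q_i(x)=(\zeta\cdot x)(\omega_{c_{i-1}}-\omega_{c_{i+1}})(x)$.

For $j>i$ this limit is zero, because $w_i^b$ does not depend on $c_j$.

For $j=i$ it is nonzero for some $\varphi$. Otherwise the locally integrable function $Q_i$ would have zero distributional derivative along $\partial_iw_i^b\ne0$, and would be invariant under translations in that direction. It is continuous away from the origin and homogeneous of degree $1-m<0$, so it tends to zero at infinity. It would therefore vanish identically, contradicting $\omega_{c_{i-1}}\ne\omega_{c_{i+1}}$.

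Choose one such $\varphi$ for each $i$. The limits (B.6) form a triangular $n\times n$ matrix with nonzero diagonal. The matrix of differentials is thus invertible for small $\epsilon$, as required. □

## C Proofs of the generation guarantees

### C.1 From the rank condition to mixing

*Proof of Theorems 1 and 2.* We show that (R) implies each part of Definition 1.

**Reachability.** By (3), the composed edits along loops in $O$ based at $c$ form a group acting on $\mathcal X_N$. Given $\mathbf w$, take the sequence from (R) and append its reversal. This loop fixes $\mathbf w$. Varying only the first occurrences of $c_1,\dots,c_n$ gives a submersion, so the orbit of $\mathbf w$ contains a neighborhood of $\mathbf w$.

All orbits are therefore open. The space $\mathcal X_N$ is connected, being the complement of finitely many subspaces of codimension $m\ge2$. Hence there is one orbit.

**Convergence.** Let $\mathsf K$ be the kernel of the $N$-point chain, and fix a state $x_*=(c_*,\mathbf w_*)$. The construction above gives a loop of some length $r$ that fixes $x_*$. The endpoint map $(c_1,\dots,c_r)\mapsto(c_r,\mathbf w_r)$ is a submersion there.

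Complete this map, using linear coordinates, to a local diffeomorphism of $\mathbb R^{rk}$. The inverse function theorem applies with the initial state as a parameter. Locally the Jacobian is bounded and the density of $\nu^{\otimes r}$ is bounded below. A change of variables gives an open neighborhood $U$ of $x_*$ and $\varepsilon>0$ such that

$$\mathsf K^r(x,\cdot)\ge\varepsilon\,\mathrm{Leb}(\cdot\cap U)\qquad(x\in U). \tag{C.1}$$

Every state can be steered to $x_*$ by one edit followed by a loop. Repeating the last code lengthens any sequence without changing its endpoint. By continuity and positivity of the code density, the sets $U_j=\{x:\mathsf K^j(x,U)>0\}$ are open, increase with $j$, and cover the state space.

By (C.1), for every $x$ and all large $j$, the law $\mathsf K^j(x,\cdot)$ dominates a positive multiple of $\mathrm{Leb}(\cdot\cap U)$. The chain is therefore $\phi$-irreducible and aperiodic. On a countably generated state space, such a chain with a stationary law converges to that law in total variation from almost every initial state (Roberts & Rosenthal, 2004, Theorem 4). Since $\pi_N$ has a positive density, this proves (b).

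For linear codes, Appendix B.2 shows that the chain has a density after finitely many edits from any initial state. Dominated convergence then extends (b) to every initial state.

**Geometric convergence.** Take $N=1$ and $x_*$ in the interior of $B$, and shrink $U$ so that $U\subset B$. Compactness gives $B\subset U_j$ for all large $j$. The function $\mathsf K^j(\cdot,U)$ is lower semicontinuous by Fatou's lemma, so it has a positive minimum on $B$. Thus, for $L=j+r$,

$$\mathsf K^L(x,\cdot)\ge\varepsilon'\,\mathrm{Unif}(U)\qquad(x\in B)$$

with $\varepsilon'>0$. The sampler in (c) satisfies the same bound. Since $\mathsf K^L$ is reversible for $\pi$, that sampler is reversible for $\pi(\cdot\mid B)$. Doeblin's coupling bounds its total variation error after $n$ steps by $(1-\varepsilon')^n$.

The last assertion of Theorem 1 follows from (b) with $N=1$, after averaging over the initial code noise. □

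### C.2 Details and learned velocities

*Proof of Corollary 1.* A conserved $g$ may be taken bounded by composing it with $\arctan$. Stationarity gives $g(X_n)=g(X_0)$ almost surely. Hence $g=\mathsf K^ng\to\int g\,d\pi$ almost everywhere.

For (5), subtract from $f$ and $g$ their conditional means given the code. This does not change the conditional covariance. Start the two-point chain from $\pi_2$, with components $X_n^1,X_n^2$. They are independent and identically distributed given the codes, so the left side of (5) equals

$$\mathbb E\big[f(X_0^1)f(X_0^2)\,g(X_n^1)g(X_n^2)\big].$$

By (b) with $N=2$, this tends to $\big(\int f\otimes f\,d\pi_2\big)\big(\int g\otimes g\,d\pi_2\big)=0$. □

*Proof of Corollary 2.* Finite loss and (4) make $\widehat v(0,\cdot\mid c,c')$ integrable for almost every code pair, so the learned flows exist. Run the exact and learned samplers with the same seed and codes. Let $r_j$ be the time integral of $\|\widehat v-v^\star\|$ along the exact trajectory of edit $j$. Grönwall's inequality gives

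$$\|\widehat Y_j-Y_j\|\le e^\Lambda\big(\|\widehat Y_{j-1}-Y_{j-1}\|+r_j\big).$$

By stationarity and Lemma A.1, the exact position at time $t$ and its two codes have the law of the inputs in (1). Orthogonality of conditional expectation and Cauchy–Schwarz give $\mathbb Er_j\le\sqrt{R(\widehat v)-R(v^\star)}$. Hence

$$\mathbb E\|\widehat Y_n-Y_n\|\le ne^{n\Lambda}\sqrt{R(\widehat v)-R(v^\star)}.$$

Set $\varepsilon_n=\mathbb E\,d_{\mathrm{BL}}(\mathrm{Law}(Y_n\mid X_0),P)$, which tends to zero by (b). The triangle inequality completes the proof. □

### C.3 Noise-free encoders

*Proof of Proposition 1.* Write $S_c=h^{-1}(c)$. For $\nu\otimes\nu$-almost every $(c,c')$, the two conditional laws of $Y$ have supports $S_c,S_{c'}$ and finite second moments. The minimizer also agrees with the conditional mean velocity along their interpolation.

By (4) and the fact stated in Appendix A.1, the law of the midpoint is the image of the source law under a bi-Lipschitz flow. Its support therefore has Hausdorff dimension $D-k$. Since the endpoints are independent, this support contains $(S_c+S_{c'})/2$.

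Suppose the tangent spaces at $y\in S_c$ and $y'\in S_{c'}$ differed. The midpoint map would have rank greater than $D-k$ at $(y,y')$, so its image would contain a submanifold of dimension $D-k+1$. This is impossible. Thus $\ker Dh(y)=\ker Dh(y')$ for almost every pair, and by continuity for every pair.

The map $h$ is constant on each translate of this common kernel. Each translate is open and closed in its level set. Since the level sets are connected, they are exactly these translates. □
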